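# Stability and Divergence of Nonlinear Filtering with Natural Gradient Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural gradient Gaussian approximation (NANO) filter predicts by moment matching and updates by minimizing a variational cost over Gaussian distributions. Its stability theorem, due to Cao et al., requires a nearly linear measurement function, small noise, a small initial error and a bounded covariance recursion. We study how far these conditions can be removed, for additive Gaussian noise and exact Gaussian expectations. If the measurement function separates states strongly enough relative to the Lipschitz constant of the dynamics, we remove all four and prove a global exponential mean-square bound. Our threshold for stationary updates is optimal when the normalized measurement gain is at least one. For general smooth systems we remove near linearity alone, outside an event of probability $O(te^{-c/\sigma^2})$ at time $t$ and noise level $\sigma$. Some exceptional event is unavoidable, because the earlier theorem is false as stated. Moreover, for almost every partially observed linear system, an arbitrarily small perturbation of the measurement function makes the filter diverge with positive probability from a suitable start with zero error. Finally, nearly global minimization of the same cost over a long enough fixed window removes all four conditions for every Lipschitz system that satisfies a detectability inequality. This inequality is necessary for any exponentially robust estimator. The window filter caps the predicted covariance unless the system is observable.

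## I. Introduction

A recursive state estimator reuses its own output at every step, so an error made once may be amplified indefinitely. For linear systems, detectability and stabilizability exclude this for the Kalman filter. For nonlinear systems one usually propagates a Gaussian approximation of the posterior. Its covariance then depends on the data, and stability is much harder to establish.

The classical analysis is that of Reif et al. [2] for the extended Kalman filter. It is local and assumes bounds on the covariance. Karvonen et al. [3] obtained time-uniform bounds that can be checked in advance for many Gaussian filters, under linear measurements and a contraction condition. Global results under general detectability conditions are known for moving horizon estimation [4], [5], which produces point estimates.

Cao et al. [1] introduced the NANO filter, whose update minimizes a variational cost without linearizing the model. Their main stability result [1, Theorem 2] asserts that
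$$\mathbb E\|e_t\|^2\le \epsilon\|e_0\|^2(1+\lambda)^{-t}+\epsilon'\qquad\text{for all }t,$$
where $e_t$ is the estimation error. Besides bounded derivatives, it assumes a nearly linear measurement function, small Gaussian noise, a small initial error, and bounds on an auxiliary covariance recursion. Later work treats positive definiteness and convergence of the iteration within one time step [6], [7]. We know of no stronger stability result across time steps.

This paper asks which of these conditions are needed, and obtains the following answers.

- **Stability of the original filter.** Suppose the dynamics have Lipschitz constant $L$ and the measurement function has gain at least $a$ in the sense of (12), in noise-normalized coordinates. For $a\ge1$ and $L<1+a^2$, every sequence of stationary updates is stable, for every noise level and initial condition and without covariance assumptions (Theorem 1). For general smooth systems we keep small noise, a small initial error and a covariance bound, but drop near linearity. The error bound then holds outside an exponentially rare event (Theorem 2).

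- **Limits of the original filter.** For every $L>1+a^2$ there is a scalar system that meets the hypotheses of [1, Theorem 2] and has exponentially growing mean-square error at all small noise levels (Theorem 3). Divergence also occurs arbitrarily close to almost every partially observed linear system, including stable ones (Theorem 4).

- **Stability under detectability.** If the update cost is nearly minimized over a long enough fixed window, the global bound holds for every detectable system that is Lipschitz up to an additive constant (Theorem 5). A covariance cap is used when the system is not observable. The detectability condition is also necessary for a bound that holds for all noise sequences.

Section II fixes the setting. Sections III–V prove the three groups of results, Section VI relates them to earlier work, and Section VII concludes.

**Notation:** We use Euclidean and operator norms, and $\|v\|_S^2=v^\top Sv$. Inequalities between symmetric matrices refer to the semidefinite order. The Jacobian of $g$ is $g'$, and $D_{\mathrm{KL}}$ is the Kullback–Leibler divergence. The symbol $\mathbb E_q$ integrates a dummy variable $u\sim q$ with the true states and the data held fixed, while $\mathbb E$ and $\mathbb P$ refer to the system noise. Positive constants $K$ and $c$ may change from line to line.

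## II. Problem Statement

We study the system
$$x_t=f(x_{t-1})+\xi_t,\qquad y_t=g(x_t)+\zeta_t,\qquad t\ge1,\tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, a deterministic initial state, and independent noises $\xi_t\sim\mathcal N(0,\sigma^2I)$ and $\zeta_t\sim\mathcal N(0,\sigma^2I)$. Positive definite covariances $\sigma^2Q_0$ and $\sigma^2R_0$ reduce to this case by linear changes of coordinates, which commute with the filter.

Write the filter distribution as $q_t=\mathcal N(\hat x_t,\sigma^2\Sigma_t)$. The prediction is $q_t^-=\mathcal N(\hat x_t^-,\sigma^2\Sigma_t^-)$, where
$$\hat x_t^-=\mathbb E_{q_{t-1}}f(u),\qquad \Sigma_t^-=I+\sigma^{-2}\mathrm{Cov}_{q_{t-1}}f(u).\tag{2}$$
Thus $\Omega_t:=(\Sigma_t^-)^{-1}\le I$. The update minimizes
$$J_t(q)=D_{\mathrm{KL}}(q\|q_t^-)+\frac1{2\sigma^2}\mathbb E_q\|y_t-g(u)\|^2\tag{3}$$
over nondegenerate Gaussians. We call $q_t$ a *$\Delta$-minimizer* if $J_t(q_t)\le\inf J_t+\Delta$.

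When we speak of stationary points, $g$ is $C^2$ with bounded first and second derivatives. Put
$$V_t(u)=\tfrac12\|y_t-g(u)\|^2+\tfrac12\|u-\hat x_t^-\|_{\Omega_t}^2 .$$
Then $q_t$ is *stationary* if
$$\mathbb E_{q_t}\nabla V_t=0,\qquad \mathbb E_{q_t}\nabla^2V_t=\Sigma_t^{-1}.\tag{4}$$
These are the first-order conditions of (3) [8], and they are the equations analyzed in [1]. A minimizer exists, since $J_t$ is continuous and dominates a divergence with compact sublevel sets. Hence (4) has a solution. Updates are always selected measurably.

**Assumption 1.** The functions $f,g$ are measurable, and there are $L,b,\beta\ge0$ such that, for all $u,v$,
$$\|f(u)-f(v)\|\le L\|u-v\|+\beta,\qquad \|g(u)-g(v)\|\le b\|u-v\|+\beta .$$

Lipschitz systems have $\beta=0$. A positive $\beta$ also admits discontinuities such as quantization.

Let $e_t=x_t-\hat x_t$ and $e_t^-=x_t-\hat x_t^-$. We control the error and the covariance together through
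$$\begin{aligned}W_t^2&=\mathbb E_{q_t}\|u-x_t\|^2=\|e_t\|^2+\sigma^2\mathrm{Tr}\,\Sigma_t,\\ (W_t^-)^2&=\mathbb E_{q_{t-1}}\|f(u)-x_t\|^2=\|e_t^-\|^2+\sigma^2\mathrm{Tr}(\Sigma_t^--I).\end{aligned}\tag{5}$$
Under Assumption 1, Minkowski's inequality gives
$$W_t^-\le LW_{t-1}+\beta+\|\xi_t\|.\tag{6}$$

Set $\nu_t=\|\xi_t\|^2+\|\zeta_t\|^2+\beta^2+\sigma^2(n+\Delta)$, with $\Delta=0$ for stationary updates. A filter is *globally stable* if there are $K$ and $\lambda\in(0,1)$ such that
$$W_t^2\le K\lambda^tW_0^2+K\sum_{j=1}^t\lambda^{t-j}\nu_j\tag{7}$$
for every $\sigma>0$, every initial condition and every realization of the noise. Taking expectations yields the mean-square bound
$$\mathbb E\{\|e_t\|^2+\sigma^2\mathrm{Tr}\,\Sigma_t\}\le K\lambda^tW_0^2+\frac K{1-\lambda}\big(\sigma^2(2n+m+\Delta)+\beta^2\big).\tag{8}$$

Three questions guide the analysis.

**Q1:** When is the NANO filter stable with strongly nonlinear measurements?

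**Q2:** Do near linearity and small noise suffice for a mean-square bound at all times?

**Q3:** Can the variational update deliver (7) under detectability alone?

## III. Stability Analysis

This section answers **Q1**. We first collect three standard facts about Gaussians.

**Lemma 1.** *(i) If $q_t$ is stationary, then for every $z\in\mathbb R^n$,*
$$\mathbb E_{q_t}\{(u-z)^\top\nabla V_t(u)\}=n\sigma^2.\tag{9}$$
*(ii) For every distribution $p$ and every $S>0$,*
$$\mathbb E_p\|u-\mu\|^2\le\sigma^2\|S\|\,\big(4D_{\mathrm{KL}}(p\|\mathcal N(\mu,\sigma^2S))+2n\big).\tag{10}$$
*(iii) If $S\ge I$, then*
$$2\sigma^2D_{\mathrm{KL}}\big(\mathcal N(x,\sigma^2I)\|\mathcal N(\mu,\sigma^2S)\big)\le\|x-\mu\|_{S^{-1}}^2+\sigma^2\log\det S.\tag{11}$$

*Proof.* By the first equation in (4), we may take $z=\hat x_t$ in (9). Stein's lemma turns the left side into $\mathrm{Tr}(\sigma^2\Sigma_t\mathbb E_{q_t}\nabla^2V_t)=n\sigma^2$.

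For (ii), use the entropy inequality $\mathbb E_p\psi\le D_{\mathrm{KL}}(p\|p_0)+\log\mathbb E_{p_0}e^\psi$ with $p_0=\mathcal N(\mu,\sigma^2S)$ and $\psi=\|u-\mu\|^2_{S^{-1}}/(4\sigma^2)$. Here $\mathbb E_{p_0}e^\psi=2^{n/2}$.

Part (iii) follows from the formula for the divergence between Gaussians and $\mathrm{Tr}\,S^{-1}\le n$. ∎

### A. Global Stability

For $a>0$, define
$$\kappa(a)=\max_{0\le w\le1}\frac w{a^2+w^2}=\begin{cases}1/(1+a^2),&a\ge1,\\ 1/(2a),&a\le1.\end{cases}$$

**Theorem 1.** *Under Assumption 1, the NANO filter is globally stable in each of the following cases, with $K$ and $\lambda$ depending only on $a,b,L$.*

*(i) Every $q_t$ is stationary, $\|g'\|\le b$, $\kappa(a)L<1$, and*
$$\big(g'(u)(u-v)\big)^\top\big(g(u)-g(v)\big)\ge a^2\|u-v\|^2\quad\text{for all }u,v.\tag{12}$$

*(ii) Every $q_t$ is a $\Delta$-minimizer, $2\kappa(a)L<1$, and $\|g(u)-g(v)\|\ge a\|u-v\|-\beta$ for all $u,v$.*

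*Proof.* Put $w=\|\Omega_te_t\|/W_t\in[0,1]$. Since $\Omega_t^2\le\Omega_t$,
$$\|e_t\|_{\Omega_t}^2\ge w^2W_t^2,\qquad e_t^\top\Omega_te_t^-\le wW_tW_t^-.\tag{13}$$

(i) Take $z=x_t$ in (9) and write $u-\hat x_t^-=(u-x_t)+e_t^-$. This gives
$$n\sigma^2=\mathbb E_{q_t}\big\{(g'(u)(u-x_t))^\top(g(u)-g(x_t)-\zeta_t)\big\}+\mathbb E_{q_t}\|u-x_t\|^2_{\Omega_t}-e_t^\top\Omega_te_t^-.$$
By (12), Jensen's inequality and (13),
$$(a^2+w^2)W_t^2\le(wW_t^-+b\|\zeta_t\|)W_t+n\sigma^2.$$
Solving this quadratic inequality yields
$$W_t\le\kappa(a)W_t^-+b\|\zeta_t\|/a^2+\sigma\sqrt n/a.$$

(ii) Choose $a_1\in(0,a)$ and $\epsilon\in(0,1)$ with $(2\kappa(a_1)+\sqrt\epsilon/a_1)L<1$. The lower bound on $g$ and Young's inequality give
$$a_1^2\|u-x_t\|^2\le\|y_t-g(u)\|^2+K\nu_t.$$
Keeping only the mean term of the divergence in (3), we obtain
$$2\sigma^2J_t(q_t)\ge a_1^2W_t^2+\|e_t-e_t^-\|_{\Omega_t}^2-K\nu_t.$$
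On the other hand, (11), (5) and the inequality $\log(1+s)\le\epsilon s+\log(1/\epsilon)$ for $s\ge0$ give
$$2\sigma^2J_t(\mathcal N(x_t,\sigma^2I))\le\|e_t^-\|_{\Omega_t}^2+\epsilon(W_t^-)^2+K\nu_t.$$
Compare the two costs, cancel $\|e_t^-\|^2_{\Omega_t}$ and apply (13):
$$(a_1^2+w^2)W_t^2\le2wW_t^-W_t+\epsilon(W_t^-)^2+K\nu_t.$$
Hence $W_t\le(2\kappa(a_1)+\sqrt\epsilon/a_1)W_t^-+K\sqrt{\nu_t}$.

In both cases, (6) gives $W_t\le\lambda W_{t-1}+K\sqrt{\nu_t}$ for some $\lambda\in(0,1)$. By convexity, $W_t^2\le\lambda W_{t-1}^2+K^2\nu_t/(1-\lambda)$, and iteration proves (7). ∎

Case (i) needs no global optimization, because any solution of (4) will do. For scalar systems, (12) holds whenever $a\le g'\le b$, and the threshold does not depend on the ratio $b/a$. Case (ii) needs neither smoothness nor injectivity of $g$.

**Remark 1.** If $g$ is $C^1$ with $\|g'\|\le b$, the van Trees inequality, applied conditionally on $x_{t-1}$ and the past data, gives $\mathbb E\|e_t\|^2\ge n\sigma^2/(1+b^2)$ for every estimator. For $\beta=0$, the last term in (8) therefore has the optimal order in $\sigma$.

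### B. Local Stability without Near Linearity

The hypotheses of Theorem 1 require the measurement to see the whole state. We now allow partial observation, in the setting of [1].

**Assumption 2.** The functions $f,g$ are $C^2$ with bounded first and second derivatives.

The bound on the second derivatives of $f$ supplies the quadratic Taylor remainder that is also used in [1]. Define reference matrices by
$$\Pi_0=\Sigma_0,\qquad\Pi_t^{-1}=(F_t\Pi_{t-1}F_t^\top+I)^{-1}+D_t.\tag{14}$$
Two choices are allowed. The first is
$$F_t=f'(\hat x_{t-1}),\qquad D_t=\mathbb E_{q_t}\Big\{g'(u)^\top g'(u)-\sum_i\big(g^i(\hat x_t)-g^i(u)\big)\nabla^2g^i(u)\Big\},$$
for which $\sigma^2\Pi_t$ is the auxiliary covariance of [1]. The second is $F_t=f'(x_{t-1})$ and $D_t=g'(x_t)^\top g'(x_t)$, which involves only the true trajectory.

**Assumption 3.** For one of these choices there is $\bar p$ such that $\Sigma_0\ge\bar p^{-1}I$ and, almost surely, $0<\Pi_t\le\bar pI$ for all $t$.

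**Theorem 2.** *Let Assumptions 2 and 3 hold, and let every $q_t$ be stationary with $J_t(q_t)\le J_t(q_t^-)$. There are $\delta,c,K>0$ and $\lambda\in(0,1)$, depending only on $n,m,\bar p$ and the derivative bounds, with the following property. Let $\tau$ be the first time at which $\|\xi_t\|+\|\zeta_t\|>\delta$. If $\sigma\le\delta$ and $\|e_0\|\le\delta$, then for all $t$,*
$$\mathbb E\{W_t^2\mid\tau>t\}\le K\lambda^t\|e_0\|^2+K\sigma^2,\qquad\mathbb P(\tau\le t)\le Kte^{-c/\sigma^2}.\tag{15}$$

*Proof.* Let $L=\sup\|f'\|$, $\omega_t=\|\xi_t\|+\|\zeta_t\|$, $\ell_t=\|e_t\|_{\Sigma_t^{-1}}$ and $r=\ell_{t-1}+\sigma+\omega_t$. We claim that there are $r_0>0$ and $\lambda<1$ such that $\Sigma_{t-1}\le2\Pi_{t-1}$ and $r\le r_0$ imply
$$\Sigma_t\le2\Pi_t,\qquad\ell_t\le\lambda\ell_{t-1}+2\omega_t+\sigma.\tag{16}$$

Under these two conditions $W_{t-1}=O(r)$. Put $S=F_t\Sigma_{t-1}F_t^\top+I$. For either choice of $F_t$, Taylor's formula in (2) gives
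$$e_t^-=F_te_{t-1}+\xi_t+O(r^2),\qquad\Sigma_t^-=S+O(r).$$
In particular $I\le\Sigma_t^-\le KI$, $\Omega_t=S^{-1}+O(r)$ and $\sigma^2J_t(q_t^-)=O(r^2)$. Since $D_{\mathrm{KL}}(q_t\|q_t^-)\le J_t(q_t^-)$, inequality (10) gives $W_t=O(r)$.

We may therefore expand $g$ around $x_t$ in (4). With $G=g'(x_t)$ and $H=\Omega_t+G^\top G$,
$$\Sigma_t^{-1}=H+O(r),\qquad He_t=\Omega_te_t^--G^\top\zeta_t+O(r^2),\qquad D_t=G^\top G+O(r).\tag{17}$$
The eigenvalues of $H$ lie in $[1/K,K]$.

Let $B=F_t\Pi_{t-1}F_t^\top+I$ and $\gamma=1/(1+L^2\bar p)$. Then $S\le2B-I\le(2-\gamma)B$. By (14) and (17),
$$\Sigma_t^{-1}\ge\frac{B^{-1}+G^\top G}{2-\gamma}-KrI\ge\frac{\Pi_t^{-1}}{2-\gamma}-KrI.$$
Since $\Pi_t^{-1}\ge I/\bar p$, the right side is at least $\Pi_t^{-1}/2$ when $r_0$ is small. This proves the first part of (16).

Next, $H\ge\Omega_t$ and $GH^{-1}G^\top\le I$, so (17) gives
$$\|e_t\|_H\le\|e_t^-\|_{\Omega_t}+\|\zeta_t\|+O(r^2).$$
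The singular value decomposition of $F_t\Sigma_{t-1}^{1/2}$ shows that
$$\|F_te_{t-1}\|_{S^{-1}}\le\rho\,\ell_{t-1},\qquad\rho^2=\frac{2L^2\bar p}{1+2L^2\bar p}<1.$$
Replacing $H$ by $\Sigma_t^{-1}$, or $\Omega_t$ by $S^{-1}$, changes a norm by a factor $1+O(r)$. Consequently $\ell_t\le\rho\ell_{t-1}+\omega_t+Kr^2$. Taking $Kr_0\le(1-\rho)/2$ proves (16) with $\lambda=(1+\rho)/2$.

Choose $\delta$ with $(\sqrt{\bar p}+3/(1-\lambda)+2)\delta\le r_0$. By induction, (16) and $\ell_t\le(\sqrt{\bar p}+3/(1-\lambda))\delta$ hold for $1\le t<\tau$. For such $t$,
$$W_t^2\le K\lambda^t\|e_0\|^2+K\sigma^2+K\sum_{j=1}^t\lambda^{t-j}\omega_j^2.$$
For $j\le t$, independence gives
$$\mathbb E\{\omega_j^2\mid\tau>t\}=\mathbb E\{\omega_j^2\mid\omega_j\le\delta\}\le2(n+m)\sigma^2,$$
which proves the first bound in (15). The second follows from $\mathbb P(\omega_j>\delta)\le2^{(n+m)/2}e^{-\delta^2/(8\sigma^2)}$ and a union bound. ∎

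Thus near linearity is not needed for tracking with high probability over exponentially long horizons. The cost inequality confines $q_t$ to a small neighborhood of the true state, where any smooth $g$ is close to linear.

## IV. Divergence Analysis

This section answers **Q2** in the negative. Both constructions place a trap far from the true state, which the estimate can enter after one large process noise.

### A. Sharpness of the Threshold

**Theorem 3.** *Let $n=m=1$, $g(x)=ax$ with $a>0$, and $L>1+a^2$. There are $\Lambda>1$, a smooth $f$ with $|f'|\le L$, and an initial condition with $e_0=0$, such that Assumptions 2 and 3 hold and, for every $\sigma\in(0,1]$ and some $c_\sigma>0$,*
$$\mathbb E|e_t|^2\ge c_\sigma\Lambda^t\qquad\text{for all }t\ge1.$$

*Proof.* Choose $\Lambda>1$ with $L_0:=(1+a^2)\Lambda<L$. For small $\epsilon\in(0,1/4)$, set $f_1=0$ on $(-\infty,\epsilon]$ and
$$f_1=L_0\Lambda^j\quad\text{on }[(1-\epsilon)\Lambda^j,(1+\epsilon)\Lambda^j],\qquad j\ge0.$$
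The mean slope across each remaining gap tends to $L_0$ as $\epsilon\to0$, uniformly in $j$. We may therefore fix $\epsilon$ and fill the gaps smoothly, with $0\le f_1'\le L$ and $f_1(\Lambda u)=\Lambda f_1(u)$ for $u\ge1$. The scaling relation makes $f_1''$ bounded.

For large $R$, let $f(u)=Rf_1(u/R)$ and $z_t=R\Lambda^t$. Start from $x_0=\hat x_0=z_0$ and $\Sigma_0=a^{-2}$. Since $g$ is linear, (4) has the unique solution
$$\Sigma_t=(\Omega_t+a^2)^{-1},\qquad\hat x_t=\frac{\hat x_t^-+a\Sigma_t^-y_t}{1+a^2\Sigma_t^-}.$$
Also $D_t=a^2$. Hence $\Sigma_t$ and $\Pi_t$ lie in $[(1+a^2)^{-1},a^{-2}]$ on every path, and Assumption 3 holds.

Let $\mathcal A_t$ be the event that $|x_j|\le\epsilon R/8$ and $|\zeta_j|\le a\epsilon R/8$ for $1\le j\le t$. We show by induction that $|\hat x_t-z_t|\le\epsilon z_t/2$ on $\mathcal A_t$.

If this holds at time $t-1$, then $f=(1+a^2)z_t$ within distance $\epsilon R/2$ of $\hat x_{t-1}$. With $Z$ standard normal, it follows that
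$$\mathbb E_{q_{t-1}}|f(u)-(1+a^2)z_t|^2\le\sigma^2\vartheta^2,\qquad\vartheta^2:=L^2\,\mathbb E(|Z|/a-\epsilon R/2)_+^2 .$$
Thus $|\hat x_t^--(1+a^2)z_t|\le\vartheta$ and $1\le\Sigma_t^-\le1+\vartheta^2$. The update formula gives
$$|\hat x_t-z_t|\le\vartheta+\vartheta^2z_t+|y_t|/a\le\vartheta+\vartheta^2z_t+\epsilon R/4.$$
Since $\vartheta\to0$ as $R\to\infty$, this is at most $\epsilon z_t/2$ for large $R$, uniformly in $t$ and $\sigma$. The induction is complete, and $|e_t|\ge z_t/2$ on $\mathcal A_t$.

The noise has full support, so $\mathbb P(\mathcal A_1)>0$. For $t\ge2$ we have $x_t=\xi_t$ on $\mathcal A_{t-1}$. Hence $\mathbb P(\mathcal A_t\mid\mathcal A_{t-1})\ge1/\Lambda$ for large $R$ and all $\sigma\le1$. Therefore
$$\mathbb E|e_t|^2\ge\mathbb P(\mathcal A_1)\Lambda^{1-t}R^2\Lambda^{2t}/4.\qquad∎$$

For $a\ge1$, the constant $1+a^2$ in Theorem 1(i) is therefore the best possible.

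**Remark 2.** This system has a linear measurement function, bounded derivatives, zero initial error and arbitrarily small noise. Its auxiliary prior and posterior covariances are bounded above and below on every path. It is thus a counterexample to [1, Theorem 2] as stated. The proof uses the noise law only through $\mathbb P(\mathcal A_t)$, so the conclusion persists if the filter keeps a fixed $\sigma$ while the true noise has any smaller positive level. The argument in [1] uses a drift inequality that is valid only while the error is small. Gaussian noise does not keep it small forever, which is why Theorem 2 conditions on $\tau>t$.

### B. Divergence near Linear Systems

The next result needs no nonlinearity in the dynamics. Here the trap acts through the covariance.

**Theorem 4.** *Let $f(x)=Ax$ with $A$ invertible, let $C\in\mathbb R^{m\times n}$, and put $B=(I+C^\top C)^{-1}$. Suppose some $k\in\mathbb R^n$ satisfies*
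$$Ck=0,\qquad CAk\ne0,\qquad CABAk\ne0.\tag{18}$$
*For every $\epsilon>0$ there are a smooth $g$, an initial condition with $e_0=0$, and a constant $K_*$ with two properties.*

1. *The function $g(x)-Cx$ and its first two derivatives are bounded by $\epsilon$.*
2. *For every $\sigma\in(0,1]$, with probability at least $e^{-K_*/\sigma^2}$, every sequence of stationary updates satisfies $\|e_t\|\ge2^t$ for all $t\ge1$.*

*Proof.* Let $S=C^\top C$ and $\theta=2\max\{1,\|A\|\}$.

*Step 1: An unstable covariance cycle.* For $\Sigma\ge0$, define
$$\Omega(\Sigma)=(I+A\Sigma A^\top)^{-1},\qquad M(\Sigma)=(\Omega(\Sigma)+S)^{-1}\Omega(\Sigma)A.$$
Then $M(0)=BA$, and
$$CM(\Sigma)=(I+C\Omega(\Sigma)^{-1}C^\top)^{-1}CA.\tag{19}$$

The matrix $\Gamma=SB$ is symmetric and positive semidefinite with kernel $\ker C$, and $Bk=k$. Put $\bar k=ABAk$, so that $\gamma:=\bar k^\top\Gamma\bar k>0$ by (18). For $\eta>0$, define $\Sigma_\eta$ by
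$$A\Sigma_\eta A^\top=(\bar k+k/\eta)(\bar k+k/\eta)^\top.$$
The Sherman–Morrison formula gives
$$M(\Sigma_\eta)=\Big(B-\frac{(B\bar k+k/\eta)\bar k^\top\Gamma}{1+\gamma}\Big)A,\qquad\lim_{\eta\to0}\eta M(\Sigma_\eta)M(0)=-\frac{k\bar k^\top\Gamma ABA}{1+\gamma}.$$
The limit has rank one, and $k$ is an eigenvector for the simple eigenvalue $-\gamma/(1+\gamma)$.

For small $\eta$, the matrix $M(\Sigma_\eta)M(0)$ therefore has a simple real eigenvalue $\mu$ with $|\mu|>\theta^8$ and an eigenvector $v_0$ close to $k$. The vector $v_1=M(0)v_0$ is close to $BAk$. By (18), $CAv_0$ and $CAv_1$ are nonzero, so (19) shows that $Cv_1$ and $Cv_0$ are nonzero. Also $v_0$ and $v_1$ are linearly independent, because $Ck=0\ne CBAk$.

These properties survive small perturbations. We first replace $\Sigma_\eta$ by a nearby matrix $\Sigma_1^*>0$. We then replace $0$ by $\Sigma_0^*=\iota I$, keeping the names $\mu,v_0,v_1$. The number $\Lambda=|\mu|^{1/2}>\theta^4$ stays bounded as $\iota\to0$, so we can fix $\iota>0$ with
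$$\max\{1,\Lambda\|A\|^2\}\,\|\Sigma_0^*\|\,\|\Sigma_1^*\|<1.\tag{20}$$

Extend $\Sigma_t^*$ with period two. For a large parameter $R$, set
$$z_0=R^3v_0,\qquad z_t=M(\Sigma_{t-1}^*)z_{t-1},\qquad Z_t=R^3\Lambda^t,\qquad s_t=R\theta^{2t}.$$
From now on, $K$ and $c$ are independent of $R$, $t$ and $\sigma$. Since $z_{2j}=R^3\mu^jv_0$ and $z_{2j+1}=R^3\mu^jv_1$,
$$\|z_t\|\le KZ_t,\qquad\|Cz_t\|\ge cZ_t,\qquad\|z_t-z_j\|\ge c\max\{Z_t,Z_j\}\quad(j\ne t).\tag{21}$$
Moreover $s_t^2\le Z_t/R$ and $s_t\le Z_t/R^2$. The balls $\mathcal B_t=\{u:\|u-z_t\|\le s_t\}$, $t\ge1$, are thus disjoint for large $R$.

*Step 2: The measurement function.* Let $H_t=\Omega(\Sigma_{t-1}^*)+S$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on some interval $[0,r_0]$ and vanishes on $[1,\infty)$. By letting $\chi$ vary slowly in $\log r$, we can make $\sup|r\chi'(r)|$ as small as we wish. Put
$$U_t(w)=\tfrac12\chi(\|w\|)\,w^\top\big((\Sigma_t^*)^{-1}-H_t\big)w.$$
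Then
$$w^\top(H_tw+\nabla U_t(w))=\chi\|w\|^2_{(\Sigma_t^*)^{-1}}+(1-\chi)\|w\|_{H_t}^2+\tfrac12\|w\|\chi'\,w^\top\big((\Sigma_t^*)^{-1}-H_t\big)w.$$
Only two pairs $(\Sigma_t^*,H_t)$ occur. We can therefore fix $\chi$ so that this expression is at least $c\|w\|^2$.

Define
$$\phi(u)=\sum_{t\ge1}s_t^2U_t\Big(\frac{u-z_t}{s_t}\Big),\qquad g(u)=Cu\sqrt{1+\frac{2\phi(u)}{\|Cu\|^2}},$$
with $g(u)=Cu$ outside the balls. On $\mathcal B_t$, the $j$th derivative of $\phi$ is $O(s_t^{2-j})$ and $\|Cu\|$ is of order $Z_t$. For large $R$, the function $g$ is therefore smooth, and the chain rule gives
$$\|\nabla^j(g(u)-Cu)\|\le Ks_t^{2-j}/Z_t\le K/R\qquad(u\in\mathcal B_t,\ j=0,1,2).\tag{22}$$
This proves property 1 once $R$ is large. By construction, $\frac12\|g(u)\|^2=\frac12\|Cu\|^2+\phi(u)$.

Write $w=u-z_t$ and $\Psi_t(u)=\frac12\|w\|_{H_t}^2+\phi(u)$. On another ball $\mathcal B_j$, (21) gives $\|\nabla\phi\|\le Ks_j\le KR^{-2}\|w\|$. For large $R$, it follows that
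$$\begin{gathered}w^\top\nabla\Psi_t\ge c\|w\|^2\quad\text{and}\quad\|\nabla^2\Psi_t\|\le K\quad\text{everywhere},\\ \Psi_t=\tfrac12\|w\|^2_{(\Sigma_t^*)^{-1}}\quad\text{if }\|w\|\le r_0s_t.\end{gathered}\tag{23}$$

*Step 3: One filtering step.* Start from $x_0=\hat x_0=z_0$ and $\Sigma_0=\Sigma_0^*$. Let $\mathcal A$ be the event
$$\|x_1\|\le\theta,\qquad\|\xi_t\|\le\theta^t/2\quad(t\ge2),\qquad\|\zeta_t\|\le\theta^t\quad(t\ge1).$$
On $\mathcal A$ we have $\|x_t\|\le\theta^t$ and $\|y_t\|\le K\theta^t$ for $t\ge1$. Measure the deviation from the cycle by
$$X_t=Z_t\theta^{-t}\|\Sigma_t-\Sigma_t^*\|,\qquad Y_t=\theta^{-t}\|\hat x_t-z_t\|.$$
We claim that there is $K_1$ with the following property. For every $K_0$, and all $R$ large enough in terms of $K_0$, the bounds $X_{t-1},Y_{t-1}\le K_0$ imply on $\mathcal A$ that
$$X_t\le\Lambda\|A\|^2\|\Sigma_t^*\|^2X_{t-1}+K_1,\qquad Y_t\le\|\Sigma_t^*\|Y_{t-1}+K_1(1+X_{t-1}).\tag{24}$$
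The constants $K$ below do not depend on $K_0$.

Let $\Theta_t=\Omega_t-\Omega(\Sigma_{t-1}^*)$. Using $H_tz_t=\Omega(\Sigma_{t-1}^*)Az_{t-1}$, we find
$$\nabla V_t(u)=\nabla\Psi_t(u)+\Theta_tw+p_t-g'(u)^\top y_t,\tag{25}$$
where
$$p_t=\Theta_t(z_t-Az_{t-1})-\Omega_tA(\hat x_{t-1}-z_{t-1}).$$
The map $\Omega(\cdot)$ has Lipschitz constant at most $\|A\|^2$. Since $\theta\ge2$ and $\theta\ge2\|A\|$,
$$\|\Theta_t\|\le\tfrac12\Lambda\|A\|^2X_{t-1}\frac{\theta^t}{Z_t},\qquad\|p_t\|\le\big(KX_{t-1}+\tfrac12Y_{t-1}\big)\theta^t.\tag{26}$$
In particular, $\|\Theta_t\|\to0$ as $R\to\infty$, uniformly in $t$.

Apply (9) with $z=z_t$. By (23), (25) and (26), for large $R$,
$$c\,\mathbb E_{q_t}\|w\|^2\le n+K(1+K_0)\theta^t\,\mathbb E_{q_t}\|w\|.$$
Hence every stationary $q_t$ satisfies $\mathbb E_{q_t}\|w\|^2\le K(1+K_0)^2\theta^{2t}$.

Fix $d\ge4$ with $\theta^{d-1}\ge\Lambda$. Since $q_t$ is Gaussian, $\mathbb E_{q_t}\|w\|^{d+1}\le K(\mathbb E_{q_t}\|w\|^2)^{(d+1)/2}$. Markov's inequality then gives, for large $R$,
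$$\mathbb E_{q_t}\big\{(1+\|w\|)\mathbf 1_{\{\|w\|>r_0s_t\}}\big\}\le\frac{K(1+K_0)^{d+1}\theta^t}{(R\theta^t)^d}\le\frac1{Z_t}.\tag{27}$$

Now insert (25) into (4). Where $\|w\|\le r_0s_t$, the function $\Psi_t$ is exactly quadratic and $\|\nabla^2g\|\le K/Z_t$. The remaining region is controlled by (27) and the global derivative bounds in (22) and (23). We obtain
$$\begin{aligned}\|\Sigma_t^{-1}-(\Sigma_t^*)^{-1}\|&\le\|\Theta_t\|+K\theta^t/Z_t,\\ \big\|\big((\Sigma_t^*)^{-1}+\Theta_t\big)(\hat x_t-z_t)\big\|&\le\|p_t\|+K\theta^t.\end{aligned}$$
For large $R$, both $\Sigma_t$ and $((\Sigma_t^*)^{-1}+\Theta_t)^{-1}$ thus have norm at most $2\|\Sigma_t^*\|$. Together with (26) and the identity $\Sigma_t-\Sigma_t^*=\Sigma_t((\Sigma_t^*)^{-1}-\Sigma_t^{-1})\Sigma_t^*$, this proves (24).

*Step 4: Induction.* Consider (24) with equalities and zero initial values. This system is triangular and does not involve $R$. By (20), each diagonal coefficient has product less than one over a period. Its solution is therefore bounded by some $K_0$.

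Fix this $K_0$, and then take $R$ large. By induction, $X_t,Y_t\le K_0$ on $\mathcal A$ for all $t$. Hence
$$\|e_t\|\ge cZ_t-(K_0+1)\theta^t\ge2^t\qquad(t\ge1).$$

The conditions defining $\mathcal A$ are independent. The first asks $\xi_1$ to lie in a fixed ball, so its probability is at least $e^{-K'/\sigma^2}$ for some $K'$ depending on $R$. The others have joint probability at least its value at $\sigma=1$. That value is positive, because their failure probabilities are less than one and summable. ∎

If $0<\mathrm{rank}\,C<n$, the theorem applies to almost every $A$. To see this, fix a nonzero $k\in\ker C$ and a vector $v\notin\ker C$. Then $k$ and $Bv$ are independent, and any $A$ with $Ak=ABv=v$ satisfies (18). The polynomial maps $A\mapsto CAk$ and $A\mapsto CABAk$ are thus nonzero, so they vanish only on null sets.

Condition (18) is unchanged when $A$ is rescaled, so the dynamics may be arbitrarily contractive. For stable $A$, the second choice in (14) satisfies Assumption 3, because $\Pi_t\le A\Pi_{t-1}A^\top+I$. Theorems 2 and 4 then apply to the same system. The order $1/\sigma^2$ of the exponent in (15) therefore cannot be improved.

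**Example 1 (Wiener velocity model).** Consider the tracking model in [1], with sampling period $T=0.1$ and noise covariances $Q_0,R_0$. In its original coordinates, $B$ becomes $(I+Q_0C^\top R_0^{-1}C)^{-1}$. For $k=(0,0,1,0)^\top$,
$$CAk=(T,0)^\top,\qquad CABAk=\Big(T\,\frac{12-T^3}{6+2T^3},\,0\Big)^\top.$$
Both are nonzero, so Theorem 4 applies.

## V. Stabilizing the Filter with a Finite Window

By Theorem 4, observability cannot replace the gain condition of Theorem 1. To answer **Q3**, we let the variational update use several measurements at once.

Fix a window length $N\ge1$ and a cap $p_{\max}\in[1,\infty]$. At time $t$, let $s=t-N$ if $t\ge2N$, and $s=0$ otherwise. The *window filter* performs three operations.

1. Compute the prediction $q_{s+1}^-$ from the stored $q_s$ by (2). Lower every eigenvalue of $\Sigma_{s+1}^-$ that exceeds $p_{\max}$ to $p_{\max}$. Call the result $\bar q=\mathcal N(\hat x_{s+1}^-,\sigma^2\bar\Sigma)$.

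2. Let $\pi(u_{s+1:t})=\bar q(u_{s+1})\prod_{j=s+2}^t\mathcal N(u_j;f(u_{j-1}),\sigma^2I)$. Among nondegenerate joint Gaussians for $u_{s+1:t}$, find a $\Delta$-minimizer $q$ of
$$J_t^N(q)=D_{\mathrm{KL}}(q\|\pi)+\frac1{2\sigma^2}\sum_{j=s+1}^t\mathbb E_q\|y_j-g(u_j)\|^2.\tag{28}$$

3. Output the marginal of $u_t$ as $q_t$.

For $N=1$ and $p_{\max}=\infty$, this is the NANO filter.

**Assumption 4 (Detectability).** There are an integer $h\ge1$ and constants $\eta\in[0,1)$ and $D>0$ such that all sequences $u_{0:h}$ and $v_{0:h}$ satisfy
$$\begin{aligned}\|u_h-v_h\|^2\le\eta\|u_0-v_0\|^2+D\sum_{j=1}^h\Big(&\|u_j-f(u_{j-1})\|^2+\|v_j-f(v_{j-1})\|^2\\&+\|g(u_j)-g(v_j)\|^2+\beta^2\Big).\end{aligned}\tag{29}$$
We call the system *observable* if one can take $\eta=0$.

Exponential incremental input/output-to-state stability, the detectability notion used in [4], [5], implies (29).

**Theorem 5.** *(i) Let Assumptions 1 and 4 hold, and suppose that $\eta=0$ or $p_{\max}<\infty$. There are $N_0$, $K$ and $\lambda\in(0,1)$ such that, for every $N\ge N_0$, the window filter satisfies (7) and (8) for all $t>h$. These constants depend only on $L,b,h,\eta,D$, and on $p_{\max}$ when $\eta>0$.*

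*(ii) Conversely, suppose that some estimator, computed from $\hat x_0$ and $y_{1:t}$, satisfies*
$$\|e_t\|^2\le K\lambda^t\|e_0\|^2+K\sum_{j=1}^t(\|\xi_j\|^2+\|\zeta_j\|^2)+K'\tag{30}$$
*for all $x_0,\hat x_0$, all noise sequences and all $t\ge t_0$, with fixed $K,K',t_0$ and $\lambda\in(0,1)$. Then Assumption 4 holds, after enlarging $\beta$ if necessary.*

*Proof.* (i) Fix a window with $t-s>h$, and let $q$ be the chosen $\Delta$-minimizer. No constant below depends on $N$. The chain rule for the divergence gives $2\sigma^2J_t^N(q)=\sum_{j=s+1}^tc_j$, where
$$c_j=2\sigma^2\,\mathbb E_qD_{\mathrm{KL}}\big(q(u_j\mid u_{s+1:j-1})\,\|\,\pi(u_j\mid u_{s+1:j-1})\big)+\mathbb E_q\|y_j-g(u_j)\|^2\ge0.$$
Put $X_s=W_s^2$ and $X_k=\mathbb E_q\|u_k-x_k\|^2$ for $k>s$. Define the tail sums
$$T_k=\sum_{j=k+1}^tc_j,\qquad Y_k=\sum_{j=k+1}^t\nu_j.$$

*Step 1: The error controls the remaining cost.* For $s\le k<t$, keep the marginal of $q$ on $u_{s+1:k}$ and append independent variables $u_j\sim\mathcal N(x_j,\sigma^2I)$ for $j>k$. This competitor is Gaussian, and its terms $c_j$ with $j\le k$ are unchanged.

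Consider its terms with $j>k$. The measurement part is at most $K\nu_j$. If $j\ge s+2$, the divergence part equals the expectation of $\|x_j-f(u_{j-1})\|^2$. This is at most $K(X_k+\nu_j)$ for $j=k+1$, and at most $K\nu_j$ afterwards.

If $j=s+1$, then $k=s$. We have $\bar\Sigma\ge I$ and $\log\det\bar\Sigma\le\mathrm{Tr}(\Sigma_{s+1}^--I)$. By (11), (5) and (6), the divergence part is at most $(W_{s+1}^-)^2\le K(X_s+\nu_{s+1})$.

Since $q$ is a $\Delta$-minimizer and $\sigma^2\Delta\le\nu_t$, we conclude that
$$T_k\le K(X_k+Y_k),\qquad s\le k\le t.\tag{31}$$

*Step 2: The cost controls later errors.* For $j\ge s+2$, apply (10) to the conditional law of $u_j$. Together with $\|g(u_j)-g(x_j)\|^2\le2\|y_j-g(u_j)\|^2+2\|\zeta_j\|^2$, this gives
$$\mathbb E_q\big\{\|u_j-f(u_{j-1})\|^2+\|g(u_j)-g(x_j)\|^2\big\}+\|\xi_j\|^2+\beta^2\le2c_j+2\nu_j.\tag{32}$$
Apply (29) to $u_{k:k+h}$ and $x_{k:k+h}$, and integrate against $q$. For $s+1\le k\le t-h$,
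$$X_{k+h}\le\eta X_k+2D(T_k-T_{k+h})+2DY_k.\tag{33}$$

Let $Z_k=X_k+2DT_k$. By (31), $Z_k\le K_2(X_k+Y_k)$ for some $K_2\ge2$. Define $\rho\in(0,1)$ by $\rho^h=1-(1-\eta)/K_2$. Then (33) gives
$$Z_{k+h}\le Z_k-(1-\eta)X_k+2DY_k\le\rho^hZ_k+KY_k.\tag{34}$$

*Step 3: The start of the window.* Choose $k_0\equiv t\pmod h$ with $s+h<k_0\le s+2h$. Then $k_0\le t$. We claim that
$$Z_{k_0}\le K(X_s+Y_s).\tag{35}$$
Since $T_{k_0}\le T_s$, by (31) it suffices to bound $X_{k_0}$.

If $\eta=0$, inequality (33) at $k=k_0-h$ gives $X_{k_0}\le2D(T_s+Y_s)$, and (31) applies.

If $p_{\max}<\infty$, inequality (10) gives
$$X_{s+1}\le4p_{\max}(c_{s+1}+n\sigma^2)+2\|e_{s+1}^-\|^2\le K(X_s+Y_s).$$
For $s+1\le k<t$, Assumption 1, (32) and (31) give $X_{k+1}\le K(X_k+Y_k)$. Fewer than $2h$ applications prove (35).

*Step 4: Iteration.* Iterate (34) from $k_0$ to $t$, and use (35). Since $Z_t=W_t^2$ and
$$\sum_{k=s}^{t-1}\rho^{t-k}Y_k\le\frac1{1-\rho}\sum_{j=s+1}^t\rho^{t-j}\nu_j,$$
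there is $K_3\ge1$, independent of $N$, such that
$$W_t^2\le K_3\rho^{t-s}W_s^2+K_3\sum_{j=s+1}^t\rho^{t-j}\nu_j.\tag{36}$$

Let $\lambda=\sqrt\rho$, choose $N_0>h$ with $K_3\lambda^{N_0}\le1$, and let $N\ge N_0$. For $h<t<2N$ we have $s=0$, so (36) gives (7) with $K=K_3$. For $t\ge2N$ we have $s=t-N>h$ and $K_3\rho^N\le\lambda^N$. Inserting (7) at time $s$ into (36) then gives (7) at time $t$ with the same constant.

(ii) Choose $h\ge\max\{t_0,1\}$ with $2K\lambda^h\le1/2$. Given $u_{0:h}$ and $v_{0:h}$, run the estimator with $\hat x_0=v_0$ and $y_j=g(v_j)$. Each of the two sequences is a trajectory of (1) that produces these data. The corresponding noises are the residuals in (29).

Apply (30) to both trajectories and use
$$\|u_h-v_h\|^2\le2\|u_h-\hat x_h\|^2+2\|v_h-\hat x_h\|^2.$$
This gives (29) with $\eta=1/2$ and $D=2K$, provided $Dh\beta^2\ge4K'$. ∎

For fixed $\sigma$ and $\Sigma_0$, inequality (7) implies (30). Among systems satisfying Assumption 1, the capped window filter therefore achieves (30) for large $N$ exactly when some estimator does. Its constants do not depend on the noise level or the initial condition. They depend on the dimensions only through the constants in the assumptions.

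**Example 2.** Suppose that $f(x)-Ax$ and $g(x)-Cx$ are bounded and measurable, of any size, and that $(A,C)$ is detectable. Choose $G$ so that $(I-GC)A$ is stable. The difference $d_j=u_j-v_j$ satisfies
$$d_j=(I-GC)Ad_{j-1}+(I-GC)(d_j-Ad_{j-1})+GCd_j.$$
Iterating gives (29), with $\beta$ proportional to the size of the perturbations. If $(A,C)$ is observable, $(I-GC)A$ can be made nilpotent, so $\eta=0$. Theorem 5 therefore covers the systems of Theorem 4 whenever $(A,C)$ is detectable. It also covers the system of Theorem 3, with $h=1$ and $\eta=\beta=0$.

**Example 3.** Let $f(x)=(x^2,\dots,x^n,\varphi(x))$ and $g(x)=\psi(x^1)$, where superscripts denote coordinates, $\varphi$ is Lipschitz and $\psi$ is bi-Lipschitz. The residuals at times $1,\dots,n$ control each coordinate of $u_1-v_1$, and hence $u_n-v_n$. Thus (29) holds with $h=n$ and $\eta=\beta=0$. One scalar measurement suffices, however strong the nonlinearities are.

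## VI. Discussions

**Stability of Gaussian Filters:** The weighted error in Theorem 2 is the Lyapunov function of Reif et al. [2], a variant of which is used in [1]. The additional step here is the localization of $q_t$ by its cost. Like Karvonen et al. [3], Theorem 1 works with an unweighted error and gives conditions that can be checked in advance. It also allows nonlinear measurements, and the covariance bound is part of its conclusion. On the other hand, [3] covers cubature-based filters, which we do not treat. Rigorous divergence examples are known for ensemble Kalman filters [9]. The mechanism in Theorem 4 comes from (4), where the curvature of $g$ is multiplied by the residual. A small curvature can therefore dictate the covariance once the residual is large.

**Moving Horizon Estimation:** Gaussian variational inference over trajectories is an established method [10], [11]. Combining a remaining cost with a detectability bound, as in (34), follows the Q-function analysis of Allan and Rawlings [4]. Passing to a long fixed window is standard in that literature [5], and the converse in Theorem 5 adapts the argument of Allan, Rawlings and Teel [12]. Those results concern point estimates. Theorem 5 carries the approach to distributions, bounds the covariance as well as the error, and needs no bound on the data-dependent prior covariance in the observable case. The variational moving horizon filter of [13] also has a stability guarantee, but it addresses unknown noise covariances in linear systems.

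**Limitations:** All results assume exact Gaussian expectations, and none asserts that the inner natural gradient iteration converges. Theorems 1(ii) and 5 require a cost within $\Delta$ of the global infimum, which may be hard to reach for nonconvex problems. We do not claim optimality of the threshold in Theorem 1(ii), of the threshold in Theorem 1(i) for $a<1$, or of the window length $N_0$.

## VII. Conclusion

The NANO filter is globally stable when the measurement gain dominates the expansion of the dynamics, and for $a\ge1$ the threshold $L<1+a^2$ for stationary updates is sharp. For general smooth systems with small noise, a small initial error and a bounded reference covariance, it tracks the state with high probability for exponentially long times. These local conditions do not give a mean-square bound at all times, even near stable linear systems. Nearly global minimization over a fixed window, with a covariance cap in the unobservable case, restores that bound for every Lipschitz system satisfying the detectability inequality (29).
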